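# An elementary proof of Yuan's lemma for essentially nonpositive fourth-order tensor systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Zhou and Yang extended Yuan's lemma to finitely many quadratic forms on the positive semidefinite cone, assuming that the coefficient tensors are partial-symmetric and essentially nonpositive. We give a short, self-contained proof of their theorem. The multipliers are obtained by minimizing a smooth function over $[1,\infty)^n$, and they are verified with the inequality $2ab\le a^2+b^2$. No hidden convexity result, Hölder inequality, separation theorem or Farkas lemma is used. The same argument proves the inhomogeneous version, in which the linear terms have nonpositive coefficients.

**Key words:** Yuan's lemma, theorem of the alternative, 4th-order tensor, essentially nonpositive tensor, positive semidefinite

## 1 Introduction

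Theorems of the alternative certify that a system of inequalities has no solution, and they underlie much of the duality theory of nonlinear optimization. Yuan's lemma [13], which arose in the study of trust-region methods, is a nonconvex example. It says that if two quadratic forms are never negative at the same point, then some convex combination of them is positive semidefinite. Its connection with the S-lemma is explained in [10, 11].

The lemma is false for three forms, so larger systems need extra structure. One possibility is a sign condition. Martínez-Legaz and Seeger [9] proved the lemma for any finite number of matrices with nonpositive off-diagonal entries; see also [8].

The same condition, called essential nonpositivity, is useful in higher degree. Hu, Li and Qi [7] treated symmetric tensors of even order. They proved a hidden convexity property with the generalized Hölder inequality, and then obtained the multipliers from a separating hyperplane. Guo, Guo and Li [5] recently placed this sign pattern in a theory of Jensen-type polynomials, using a Hölder-type inequality for moments. Yang, Zhou and Yang [12] considered essentially nonpositive 4th-order tensors as quadratic forms on the positive semidefinite cone. Their main result [12, Theorem 3.4] is Yuan's lemma for finitely many such forms. Their proof lifts the system to a convex cone of tensors, shows by the argument of [7] that lifting preserves solvability, applies a generalized Farkas lemma to a perturbed system, and passes to a limit.

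The purpose of this note is to prove that theorem directly, from two observations.

1. An essentially nonpositive tensor gives a nonnegative form on the semidefinite cone as soon as its quartic polynomial has a nonnegative gradient at a single positive vector.
2. A minimizer of a smooth function over $[1,\infty)^n$ is a positive vector at which the gradient is nonnegative.

Both have classical antecedents. The first adapts the scaled diagonal dominance criterion for M-matrices [4] and M-tensors [2]. The function to which we apply the second is a penalized logarithm of a sum of exponentials. We borrow it from the variational proof of Gordan's linear theorem [1, Section 2.2], which uses a penalty argument of Hiriart-Urruty [6]. Our contribution is to join the two through the choice of the domain $[1,\infty)^n$. To our knowledge, this proof has not appeared before.

Section 2 fixes the notation. Section 3 proves the theorem and its inhomogeneous version [12, Theorem 3.5], and compares the proof with the earlier ones. Section 4 gives a consequence for semidefinite relaxation, and Section 5 concludes.

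## 2 Preliminaries and Notation

Let $S^n_+$ be the cone of real symmetric positive semidefinite $n\times n$ matrices. Inequalities between vectors are understood entrywise, $e_i$ is the $i$th unit vector, and $\partial_i=\partial/\partial x_i$. We put

$$\Delta=\Big\{\lambda=(\lambda_0,\dots,\lambda_p):\ \lambda\ge0,\ \sum_{s=0}^p\lambda_s=1\Big\}.$$

All tensors are real, of order 4 and of dimension $n$. A tensor $\mathcal A$ is *partial-symmetric* if $\mathcal A_{ijkl}=\mathcal A_{jikl}=\mathcal A_{ijlk}=\mathcal A_{klij}$. The tensor $\mathcal I$ has $\mathcal I_{iiii}=1$ and all other entries zero. Inner products of matrices and of tensors are taken entrywise. To $\mathcal A$ we attach a quadratic form in a matrix and a quartic form in a vector:

$$\langle X,\mathcal AX\rangle=\sum_{i,j,k,l}\mathcal A_{ijkl}X_{ij}X_{kl},\qquad f_{\mathcal A}(x)=\langle xx^T,\mathcal A(xx^T)\rangle=\sum_{i,j,k,l}\mathcal A_{ijkl}x_ix_jx_kx_l .$$

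**Definition 2.1.** *A tensor $\mathcal A$ is essentially nonpositive if $\mathcal A_{ijkl}\le0$ whenever $i,j,k,l$ are not all equal.*

**Definition 2.2** ([12])**.** *$PSD^+_{4,n}$ is the set of partial-symmetric tensors $\mathcal A$ with $\langle X,\mathcal AX\rangle\ge0$ for every $X\in S^n_+$.*

## 3 Proof of the Extended Yuan's Lemma

We start with the two observations from the introduction.

**Lemma 3.1.** *Let $\mathcal A$ be partial-symmetric and essentially nonpositive. If $\nabla f_{\mathcal A}(x)\ge0$ for some $x>0$, then $\mathcal A\in PSD^+_{4,n}$.*

*Proof.* Let $X\in S^n_+$ and put $Y_{ij}=X_{ij}/(x_ix_j)$. Since $Y_{ij}^2\le Y_{ii}Y_{jj}\le\frac12(Y_{ii}^2+Y_{jj}^2)$, we have

$$Y_{ij}Y_{kl}\le\tfrac12\big(Y_{ij}^2+Y_{kl}^2\big)\le\tfrac14\big(Y_{ii}^2+Y_{jj}^2+Y_{kk}^2+Y_{ll}^2\big).\tag{3.1}$$

Equality holds if $i=j=k=l$, and in every other case $\mathcal A_{ijkl}\le0$. Multiplying by $\mathcal A_{ijkl}x_ix_jx_kx_l$ and summing therefore gives

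$$\langle X,\mathcal AX\rangle\ge\frac14\sum_{i,j,k,l}\mathcal A_{ijkl}x_ix_jx_kx_l\big(Y_{ii}^2+Y_{jj}^2+Y_{kk}^2+Y_{ll}^2\big)=\frac14\sum_iY_{ii}^2\,x_i\,\partial_if_{\mathcal A}(x)\ge0,$$

where the equality is the product rule. □

**Lemma 3.2.** *Let $f_0,\dots,f_p$ be polynomials with $\max_sf_s\ge0$ on $Q=[1,\infty)^n$. For every $\epsilon>0$ there are $x\in Q$ and $\lambda\in\Delta$ such that*

$$\sum_{s=0}^p\lambda_s\,\partial_if_s(x)+4\epsilon x_i^3\ge0,\qquad i=1,\dots,n.\tag{3.2}$$

*Proof.* Consider

$$\Phi(x)=\log\sum_{s=0}^pe^{f_s(x)}+\epsilon\sum_{i=1}^nx_i^4 .$$

The first term is nonnegative on $Q$. So $\Phi$ is coercive on this closed set and has a minimizer $x\in Q$. Increasing a coordinate keeps a point in $Q$, hence $\partial_i\Phi(x)\ge0$ for all $i$. This is (3.2) with $\lambda_s=e^{f_s(x)}/\sum_re^{f_r(x)}$. □

The next statement is [12, Theorem 3.4], with a formally weaker covering assumption.

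**Theorem 3.1** (Extension of Yuan's Lemma)**.** *Let $\mathcal F^0,\dots,\mathcal F^p$ be essentially nonpositive partial-symmetric tensors. Let $E^0,\dots,E^p\subseteq S^n_+$ satisfy $\langle X,\mathcal F^sX\rangle\ge0$ for $X\in E^s$. Suppose that $\bigcup_sE^s=S^n_+$, or merely that this union contains $xx^T$ for every $x>0$. Then there is $\lambda\in\Delta$ with*

$$\sum_{s=0}^p\lambda_s\mathcal F^s\in PSD^+_{4,n}.$$

*Proof.* The polynomials $f_s=f_{\mathcal F^s}$ satisfy the assumption of Lemma 3.2. For $\epsilon>0$, let $x^\epsilon$ and $\lambda^\epsilon$ be given by that lemma. The tensor $\mathcal A=\sum_s\lambda^\epsilon_s\mathcal F^s+\epsilon\mathcal I$ is partial-symmetric and essentially nonpositive, and (3.2) says that $\nabla f_{\mathcal A}(x^\epsilon)\ge0$. By Lemma 3.1,

$$\sum_{s=0}^p\lambda_s^\epsilon\langle X,\mathcal F^sX\rangle+\epsilon\sum_{i=1}^nX_{ii}^2\ge0\qquad\text{for all }X\in S^n_+ .$$

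Let $\epsilon\to0$ along a sequence on which $\lambda^\epsilon$ converges in the compact set $\Delta$. The limit is the required $\lambda$. □

This completes the proof of the main theorem. The method also gives the inhomogeneous version [12, Theorem 3.5]. Its statement involves the cone $C=\mathrm{conv}\{W\otimes W:W\in S^n_+\}$, where $(W\otimes W)_{ijkl}=W_{ij}W_{kl}$.

**Theorem 3.2.** *For $s=0,\dots,p$, let $\mathcal F^s$ be an essentially nonpositive partial-symmetric tensor, $B_s$ a matrix with nonpositive entries, and $c_s\in\mathbb R$. Put*

$$q_s(X)=\langle X,\mathcal F^sX\rangle+2\langle B_s,X\rangle+c_s .\tag{3.3}$$

*Suppose that $\max_sq_s(xx^T)\ge0$ for all $x>0$, as is the case when $S^n_+$ is covered by sets $E^s$ on which $q_s\ge0$. Then there is $\lambda\in\Delta$ such that*

$$\sum_{s=0}^p\lambda_s\big(\langle\mathcal F^s,\mathcal X\rangle+2\langle B_s,X\rangle+c_s\big)\ge0$$

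*whenever $\mathcal X\in C$, $X\in S^n_+$ and $\mathcal X-X\otimes X\in PSD^+_{4,n}$.*

*Proof.* Fix $\epsilon>0$. Apply Lemma 3.2, in the $n+1$ variables $(x,t)$, to the quartic forms $t^4q_s(xx^T/t^2)$. We obtain $\lambda^\epsilon\in\Delta$ and a positive point $(x,t)$ at which

$$h(x,t)=f_{\mathcal A}(x)+2t^2x^TBx+ct^4$$

has a nonnegative gradient, where

$$\mathcal A=\sum_s\lambda_s^\epsilon\mathcal F^s+\epsilon\mathcal I,\qquad B=\sum_s\lambda^\epsilon_sB_s,\qquad c=\sum_s\lambda^\epsilon_sc_s+\epsilon .$$

Since $h$ is homogeneous, we may rescale the point so that $t=1$.

Take $\mathcal X$ and $X$ as in the statement, and put $u_i=\mathcal X_{iiii}/x_i^4$ and $Y_{ij}=X_{ij}/(x_ix_j)$. Inequality (3.1), written for a matrix $W\in S^n_+$, is linear in $W\otimes W$. It therefore passes to $C$ and gives

$$\mathcal X_{ijkl}\le\tfrac14x_ix_jx_kx_l(u_i+u_j+u_k+u_l),\tag{3.4}$$

with equality if $i=j=k=l$. Evaluating the form of $\mathcal X-X\otimes X$ at $e_ie_i^T$ shows that $Y_{ii}^2\le u_i$. Hence $Y_{ii}\le\frac12(u_i+1)$, and

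$$X_{ij}\le\tfrac12x_ix_j(Y_{ii}+Y_{jj})\le\tfrac14x_ix_j(u_i+u_j+2).\tag{3.5}$$

Multiply (3.4) by $\mathcal A_{ijkl}$ and (3.5) by $2B_{ij}$, sum, and add $c$. The sign conditions and the product rule yield

$$\langle\mathcal A,\mathcal X\rangle+2\langle B,X\rangle+c\ \ge\ \frac14\sum_iu_ix_i\,\partial_ih(x,1)+\frac14\,\partial_th(x,1)\ \ge\ 0 .$$

The vector $\lambda^\epsilon$ does not depend on $(\mathcal X,X)$, so we may let $\epsilon\to0$ as in Theorem 3.1. □

We now compare the proof of Theorem 3.1 with the convexity approach of [7, 12]. The shortest form of that approach that we know omits the lifted cone and has three steps.

1. Reduce from $X$ to $xx^T$, where $x_i=\sqrt{X_{ii}}$.
2. Substitute $y_i=x_i^4$, and prove convexity in $y$ by the generalized Hölder inequality, that is, by concavity of the geometric mean.
3. Invoke the convex theorem of the alternative [3], or a separation or minimax theorem.

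In our proof, the one-line estimate (3.1) replaces the first two steps. For rank-one $X$, it yields the tangent-plane inequality of the convex function in step 2. That inequality is needed at only one base point, so convexity never has to be established. The duality theorem in step 3 is replaced by the first-order condition at a minimum of $\Phi$, which holds without any convexity or sign assumption.

## 4 An Application to Semidefinite Relaxation

Exactness results for relaxations under sign conditions appear in [7, 12]. Theorem 3.2 tests only rank-one matrices, so it gives a result of this type together with strong duality. For $q_0,\dots,q_p$ of the form (3.3), consider

$$(P)\qquad\inf\{q_0(xx^T):\ x\in\mathbb R^n,\ q_s(xx^T)\le0,\ s=1,\dots,p\},$$

$$(RP)\qquad\inf\{q_0(X):\ X\in S^n_+,\ q_s(X)\le0,\ s=1,\dots,p\},$$

and write $v(\cdot)$ for the optimal value.

**Proposition 4.1.** *Let each $\mathcal F^s$ be essentially nonpositive and partial-symmetric, and let each $B_s$ have nonpositive entries. Suppose that $v(P)$ is finite and that some $\hat X\in S^n_+$ has $q_s(\hat X)<0$ for $s=1,\dots,p$. Then*

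$$v(P)=v(RP)=\max_{\mu\ge0}\ \inf_{X\in S^n_+}\Big(q_0(X)+\sum_{s=1}^p\mu_sq_s(X)\Big).$$

*Proof.* Both inequalities "$\ge$" follow from the definitions. The functions $q_0-v(P),q_1,\dots,q_p$ are never all negative at a matrix $xx^T$. Theorem 3.2, with $\mathcal X=X\otimes X$, gives $\lambda\in\Delta$ such that

$$\lambda_0\big(q_0(X)-v(P)\big)+\sum_{s=1}^p\lambda_sq_s(X)\ge0\qquad\text{for all }X\in S^n_+ .$$

Taking $X=\hat X$ shows that $\lambda_0>0$. For $\mu_s=\lambda_s/\lambda_0$, the inner infimum is at least $v(P)$. □

## 5 Concluding Remarks

Yuan's lemma for finitely many essentially nonpositive partial-symmetric 4th-order tensors follows from $2ab\le a^2+b^2$, the first-order condition at a minimum, and compactness. The proof also identifies the multipliers. They are limits of the normalized weights $e^{f_s(x^\epsilon)}$, and the minimizer $x^\epsilon$ itself certifies that the perturbed combination belongs to $PSD^+_{4,n}$. The sign condition is essential to Lemma 3.1, so the argument does not address the separate results of [12] on two tensors with arbitrary signs.
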